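# INCREMENTAL GRADIENT-FREE METHOD WITH LINEAR MEMORY AND SUBPOLYNOMIAL DEPENDENCE ON THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the average of $m$ nonsmooth convex functions of $d$ variables, held by agents on a ring. The agents can only evaluate their functions and keep nothing between visits, so the state of a method is the token that circulates among them. We give a randomized method with a token of $O(d\log(d/\epsilon)+\log m)$ bits that returns an $\epsilon$-optimal point after $\exp\big(O\big(\sqrt{\log d\,\log(d/\epsilon)}\big)\big)$ cycles in expectation. We assume that the functions are continuous and bounded by one, and that their values are repeatable and accurate to $O(\log(d/\epsilon))$ bits. The feasible set has a membership test and lies between two known concentric cubes whose ratio is polynomial in $d/\epsilon$. To our knowledge, earlier methods with linear memory need a fixed power of $1/\epsilon$ or exponentially many queries in $d$, even for one function with subgradients available. For convex feasibility with a separation oracle, a power of $1/\epsilon$ is known to be necessary over a wide range of accuracies. Our result shows that this barrier does not extend to the minimization of convex functions.

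*2020 Mathematics Subject Classification.* Primary: 90C25, 90C56; Secondary: 68Q25.

*Key words and phrases.* Incremental method, gradient-free method, convex optimization, memory-query trade-off, rounding of convex bodies.

## 1. Introduction

Many estimation and learning problems over networks ask for a common decision that minimizes a sum of convex functions, each known to a single agent. An incremental method solves such a problem by passing a token from agent to agent [16]. The token is both the memory of the method and the message on every link, so its size is a basic cost [19].

The methods that use function values alone fall into two groups. Those in the first group store only a few vectors. Nesterov and Spokoiny [17] replaced the subgradient by a difference quotient in a Gaussian direction. Li et al. [11] brought this idea to the incremental setting. Their cyclic method passes a single iterate around a ring and minimizes the average of Lipschitz convex components to accuracy $\epsilon$ in $O(d^2/\epsilon^2)$ cycles. The two-point method of Shamir [20] needs $O(d/\epsilon^2)$ evaluations. The second group is based on cutting planes. The methods of Protasov [18] and of Lee, Sidford and Vempala [10] need only $d^2\operatorname{polylog}(d/\epsilon)$ values of the objective, which is nearly optimal at high accuracy [9, 23]. However, they store at least of the order of $d^2$ numbers.

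This raises the question of whether the slow rate of the first group is forced by its small memory. Woodworth and Srebro [21] posed the corresponding problem for first-order methods. The lower bounds in [14, 3, 5, 15] show that limited memory costs a polynomial factor in $d$. On the algorithmic side, Blanchard, Zhang and Jaillet [4] obtained $O((d^2/k)\log(1/\epsilon))$ bits with $O((d/k)\log(1/\epsilon))^k$ queries, for $1\le k\le d$. At linear memory this is exponential in $d$.

For the feasibility problem with a separation oracle, the slow rate is indeed forced. Blanchard [2] proved that, when $\epsilon\ge e^{-d^{o(1)}}$ and $0\le a\le1/4$, a randomized method with fewer than $d^{1+a}$ bits needs $d^{-2a}\epsilon^{-2(1-4a)+o(1)}$ queries. Higher accuracies are treated in [22].

We show that for the minimization of a convex function the answer is different. Under the assumptions of Section 2, and for a feasible set of polynomially bounded aspect ratio, a token of $O(d\log(d/\epsilon)+\log m)$ bits and
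$$\exp\Big(O\big(\sqrt{\log d\,\log(d/\epsilon)}\big)\Big)$$
cycles in expectation suffice. For every $a\in(0,1]$ this is at most $d^{O(1/a)}\epsilon^{-a}$. At accuracy $\epsilon=d^{-k}$ with $k\ge 1$ it is $d^{O(\sqrt k)}$, whereas the bound of the subgradient method is $d^{2k}$.

The main idea is that cutting planes can be recomputed instead of stored. A cut is determined by the point at which it was obtained, but storing $d$ such points would save nothing. We prove that there is a *single* point whose pseudorandom perturbations yield cuts covering all the thin directions of a symmetric convex body. A random walk finds this point. The point and $d$ short labels then describe a change of variables that makes the body rounder. Composing these changes of variables gives a preconditioner that is never written down.

Several tools are borrowed. The finite-difference estimate is a variant of the one in [10]. We also use barycentric spanners [1], pairwise independent sampling [6], Macbeath regions [13] and the method of centers [7]. Moving at random orthogonally to the visible constraints is in the spirit of the edge walk of Lovett and Meka [12].

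Section 2 states the problem and two auxiliary lemmas. Section 3 constructs the preconditioner. Section 4 gives the incremental method and the main result, Theorem 4.4, and Section 5 concludes. The result concerns complexity only. Its constants are large, it improves on $O(d/\epsilon^2)$ only when $1/\epsilon$ exceeds a fixed power of $d$, and we report no experiments.

## 2. Problem and finite differences

### 2.1. Problem

Agents $1,\dots,m$ are arranged on a directed ring and wish to solve
$$\min\ F(x)=\frac1m\sum_{i=1}^m f_i(x)\quad\text{s.t. }x\in X\subseteq\mathbb R^d,\tag{1}$$
where $d\ge2$. Let $x^*$ be a minimizer and $F^*=F(x^*)$.

**Assumption 1.** *The set $X$ is compact and convex, membership in $X$ can be tested, and $[-\rho,\rho]^d\subseteq X\subseteq[-1,1]^d$ for a known $\rho>0$. Each $f_i:X\to[-1,1]$ is convex and continuous.*

Let $\epsilon\in(0,1/2]$ be the target accuracy. Decreasing them if necessary, we take $\epsilon$ and $\rho$ to be powers of two. We fix
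$$n=d+1,\quad B=\Big\lceil\log_2\frac{32n}{\rho\epsilon}\Big\rceil,\quad b=\Big\lceil\sqrt{B\log_2(32n)}\Big\rceil,\quad \eta=2^{-2b},\quad\theta=2^{-7b}.$$
These choices give
$$2^b\ge32n,\qquad b\le B\le b^2,\qquad n^{B/b}\le2^b.\tag{2}$$

**Assumption 2.** *At a rational point $x\in X$, agent $i$ can obtain a number $\tilde f_i(x)\in\delta\mathbb Z$ with $|\tilde f_i(x)-f_i(x)|\le\delta$. Here $\delta=2^{-C_0B}$ for a sufficiently large absolute integer $C_0$. The same point always gives the same number.*

Exact values satisfy Assumption 2 after rounding. In one *cycle*, the token visits all agents and collects the sum of their values at one point of $X$. This gives $\tilde F(x)=\frac1m\sum_i\tilde f_i(x)$ and needs a register of $O(B+\log m)$ bits, which we count only at the end. All other computation is done on the token by agent 1, and its working space counts as part of the token. Random bits can be read only once unless they are stored there.

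We write $\|\cdot\|$ for the $l_\infty$-norm and put $\mathbb B=[-1,1]^n$. Lipschitz constants refer to this norm, so the subgradients of a 1-Lipschitz function have $l_1$-norm at most 1. A number *has $k$ bits* if it lies in $2^{-k}\mathbb Z\cap[-2^k,2^k]$. A vector is *short* if its entries have $O(b)$ bits and *long* if they have $O(B)$ bits. All implied constants are absolute.

### 2.2. Finite differences

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $\vartheta\in\{\theta,\theta^3\}$. A *$\vartheta$-evaluator* of $\phi$ is a deterministic routine that, for short $z\in\vartheta^8\mathbb Z^n$, returns $\tilde\phi(z)\in\vartheta^8\mathbb Z$ with $|\tilde\phi(z)-\phi(z)|\le\vartheta^7$. With $h=\vartheta^4$, put
$$D_i^+=\frac{\tilde\phi(z+he_i)-\tilde\phi(z)}h,\qquad D_i^-=\frac{\tilde\phi(z)-\tilde\phi(z-he_i)}h.$$
We say that $z$ is *accepted* if $D_i^+-D_i^-\le\vartheta/(2n)$ for all $i$. We set $G(z)=(D_1^+,\dots,D_n^+)$ if $z$ is accepted, and $G(z)=0$ otherwise. Thus $G(z)\in\vartheta^4\mathbb Z^n$.

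**Lemma 2.1.** *Let $\|y-z\|\le\vartheta^7$.*

*(i) If $z$ is accepted, then $\|G(z)-g\|_1\le\vartheta$ for every $g\in\partial\phi(y)$. In particular, $\|G(z)\|_1\le2$ always holds.*

*(ii) If $y$ is uniform in a translate of $a\mathbb B$ with $a\ge\vartheta$, and $z$ is a function of $y$, then $z$ is accepted with probability at least $1-\vartheta$.*

*Proof.* Let $\Delta_i^\pm$ be the exact difference quotients of $\phi$ at $y$ with step $h$. Then $|D_i^\pm-\Delta_i^\pm|\le4\vartheta^3$, and convexity gives $\Delta_i^-\le g_i\le\Delta_i^+$. At an accepted point,
$$|D_i^+-g_i|\le\frac{\vartheta}{2n}+4\vartheta^3\le\frac\vartheta n,$$
which proves (i).

For a 1-Lipschitz function $\psi$ of one variable,
$$\int_{-a}^a[\psi(t+h)-2\psi(t)+\psi(t-h)]\,dt=\Big(\int_{a-h}^a-\int_{-a-h}^{-a}\Big)[\psi(t+h)-\psi(t)]\,dt\le2h^2.$$
Hence the nonnegative variable $\Delta_i^+-\Delta_i^-$ has mean at most $h/a\le\vartheta^3$. If $z$ is not accepted, this variable exceeds $\vartheta/(2n)-8\vartheta^3\ge\vartheta/(4n)$ for some $i$. By Markov's inequality, this has probability at most $4n^2\vartheta^2\le\vartheta$. □

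### 2.3. Determinants

Our matrices are too large to store, so they are accessed one row at a time. The following argument is classical.

**Lemma 2.2.** *Let $A$ be an $n\times n$ matrix whose rows lie in $\theta^4\mathbb Z^n$ and have $l_1$-norm at most 2. Then $\det A$ can be computed exactly and deterministically with $O(n^4)$ requests for rows and $O(nb)$ bits. If $A$ is invertible, the same holds for each entry of $A^{-1}$.*

*Proof.* The matrix $A'=\theta^{-4}A$ is integral and $|\det A'|\le2^{29nb}$. Its determinant is therefore fixed by its residues modulo the first $30n$ primes above $2^b$. These primes have $O(b)$ bits by Chebyshev's bound.

For one such prime $q$ and each $k$, start from $e_k$ and multiply $n$ times by $A'$ modulo $q$. Adding the $k$-th entries to $n$ accumulators gives $\operatorname{tr}(A'^j)\bmod q$ for $j=1,\dots,n$. This takes $n^3$ requests and $O(nb)$ bits. Since $q>n$, Newton's identities give $\det A'\bmod q$. The residues are combined one at a time by the Chinese remainder theorem, using integers of $O(nb)$ bits. Finally, an entry of $A^{-1}$ is a ratio of two such determinants. □

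## 3. Rounding a norm with linear memory

In this section we first construct one change of variables with a short description, and then compose several of them.

Let $p$ be a norm on $\mathbb R^n$ with $p(u)\le\|u\|$. Suppose that a $\theta$-evaluator $\tilde p$ is given, and let $G$ be the associated map from Section 2.2. Let $\mathbb F$ be the field with $J=\theta^{-8}$ elements, identified with $\{0,\dots,J-1\}$. For $a\in\mathbb F^n$ define $\xi(a)\in(n+1)\mathbb B$ by
$$\xi(a)_i=(n+1)(2a_i/J-1).$$

> **Algorithm WALK**
>
> **Initialization:** Set $z_0=0$, $t=0$ and $T=1/(16\theta)$.
>
> **Step 1:** Draw $\alpha,\beta\in\mathbb F^n$ independently and uniformly. Let $\mathcal A$ be the list consisting of $\theta e_1,\dots,\theta e_n$ and
> $$G_j=G\big(z_t+\xi(\alpha+j\beta)\big),\qquad j\in\mathbb F.$$
>
> **Step 2:** Start with $A=\theta I$. As long as replacing one row of $A$ by a member of $\mathcal A$ more than doubles $|\det A|$, make such a replacement.
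>
> **Step 3:** Let $V$ be the matrix $\frac\theta4A^{-1}$ with its entries rounded down to $\theta^2\mathbb Z$, and let $v_1,\dots,v_n$ be its columns. If $\tilde p(v_i)\le2\eta$ for all $i$, stop. Output the *record* consisting of $z_t,\alpha,\beta$ and the positions in $\mathcal A$ of the rows of $A$.
>
> **Step 4:** Otherwise let $v^{(t)}$ be the first column that fails this test. Draw a uniform sign $\sigma_t$ and set $z_{t+1}=z_t+\sigma_tv^{(t)}$.
>
> **Step 5:** Set $t=t+1$. If $t<T$, go to Step 1. If $t=T$, begin a new attempt from the initialization.

None of $\mathcal A$, $A$ and $V$ is stored. A record has $O(nb)$ bits, and any row of $A$ can be recomputed from it with $2n+1$ calls to $\tilde p$. By Lemma 2.2, any entry of $V$ can then be recomputed with $O(n^5)$ calls and $O(nb)$ bits.

The first lemma shows that the columns of $V$ are almost orthogonal to all the sampled cuts, and that $V$ cannot be too degenerate.

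**Lemma 3.1.** *Every matrix $V$ formed in Step 3 has the following properties.*

*(i) $\|v_i\|\le1$ and $|G_j^Tv_i|\le\theta$ for all $i$ and $j$.*

*(ii) If $\|u\|\le\kappa\,p(u)$ for all $u$, then $\|s\|\le8(\kappa+1/\theta)\,p(Vs)$ for all $s$.*

*Proof.* Replacing row $i$ of $A$ by $a$ multiplies the determinant by $a^TA^{-1}e_i$. So at the end of Step 2 we have $|a^TA^{-1}e_i|\le2$ for all $a\in\mathcal A$. Since $\|a\|_1\le2$,
$$|a^Tv_i|\le\theta/2+2\theta^2\le\theta.$$
Taking $a=\theta e_k$ and $a=G_j$ gives (i).

The entries of $AV-\frac\theta4I$ have absolute value at most $2\theta^2$. Hence
$$\|AVs\|\ge\Big(\frac\theta4-2n\theta^2\Big)\|s\|\ge\frac\theta8\|s\|.$$
Every subgradient $g$ of the norm $p$ satisfies $|g^Tu|\le p(u)$ for all $u$. By Lemma 2.1(i), every $a\in\mathcal A$ therefore satisfies
$$|a^Tu|\le p(u)+\theta\|u\|\le(1+\theta\kappa)\,p(u).$$
Applying this to the rows of $A$ with $u=Vs$ gives (ii). □

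The next lemma is the central step. Each move of the walk is long in the norm $p$, yet it hardly increases a smoothed version of $p$. A martingale cannot keep making such moves.

**Lemma 3.2.** *Each attempt of Algorithm WALK outputs a record with probability at least $1/2$. The algorithm makes $2^{O(b)}$ calls to $\tilde p$ in expectation and uses $O(nb)$ bits besides the space of the evaluator.*

*Proof.* Let $\zeta$ be uniform on $n\mathbb B$ and define $\bar p(z)=E\,p(z+\zeta)$. Then $p\le\bar p$ by Jensen's inequality, and $\bar p(0)\le n$.

We first bound the increase of $\bar p$ in one step. Condition on the history up to $z_t=z$. Let $\zeta'$ be uniform on $(n+1)\mathbb B$ and let $\|v\|\le1$. For $\lambda\in[-1,1]$, the density of $\zeta+\lambda v$ is at most $(1+1/n)^n\le e$ times that of $\zeta'$. As $p$ is Lipschitz, integration along the segment gives
$$\bar p(z\pm v)-\bar p(z)\le e\,E\,|v^T\nabla p(z+\zeta')|.\tag{3}$$

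Rounding $\zeta'$ down to the grid $\xi(\mathbb F^n)$ gives $\xi(a)$ with $a$ uniform, and moves it by at most $2(n+1)\theta^8\le\theta^7$. Put $Y=G(z+\xi(a))$ and $\Sigma=E[YY^T]$. Since $|v^T\nabla p|\le1$, the two parts of Lemma 2.1 give
$$E\,|v^T\nabla p(z+\zeta')|\le E\,|v^TY|+2\theta\le\sqrt{v^T\Sigma v}+2\theta.\tag{4}$$

The vectors $\alpha+j\beta$, $j\in\mathbb F$, are uniform and pairwise independent. Hence the $G_j$ are pairwise independent copies of $Y$. Let
$$\hat\Sigma=\frac1J\sum_jG_jG_j^T,\qquad \mathcal E_t=\sum_{i,k}|\Sigma_{ik}-\hat\Sigma_{ik}|.$$
Each entry of $\hat\Sigma$ has variance at most $16/J$, so $E\,\mathcal E_t\le4n^2\theta^4\le\theta^2$. By Lemma 3.1(i), every column $v$ of $V$ satisfies $v^T\Sigma v\le\theta^2+\mathcal E_t$.

Inequalities (3) and (4) hold for all $v\in\mathbb B$. They therefore apply to $v^{(t)}$, even though it depends on $\alpha$ and $\beta$. We obtain
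$$\bar p(z_{t+1})-\bar p(z_t)\le e\big(3\theta+\sqrt{\mathcal E_t}\big).$$
The right side is nonnegative and has conditional mean at most $4e\theta\le11\theta$. Summing over the steps of the attempt gives $E\max_tp(z_t)\le n+11\theta T\le2n$. Consequently
$$\Pr\Big[\max_tp(z_t)>8n\Big]\le\frac14.\tag{5}$$

We now show that a long walk must leave the set $\{p\le8n\}$ with good probability. By John's theorem [8], there is a norm $|\cdot|$ induced by an inner product such that $|u|\le p(u)\le\sqrt n\,|u|$. Every move has $p(v^{(t)})\ge2\eta-\theta^7\ge\eta$, and so $|v^{(t)}|^2\ge\eta^2/n$.

Let $\tau$ be the first $t$ with $p(z_t)>8n$. If there is no such $t$, let $\tau$ be the number of moves in the attempt. Then $|z_\tau|\le p(z_\tau)\le8n+1\le9n$. The event $\{t<\tau\}$ and the vector $v^{(t)}$ are determined before $\sigma_t$ is drawn. The increments of the stopped walk are thus orthogonal in expectation, and
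$$81n^2\ge E|z_\tau|^2=E\sum_{t<\tau}|v^{(t)}|^2\ge\frac{\eta^2}n\,E\tau.$$
By (2), $T=2^{3b}/(16\eta^2)\ge2048\,n^3/\eta^2$. Hence $\Pr[\tau=T]\le1/4$. A failed attempt makes $T$ moves, so either $\tau=T$ or the event in (5) occurs. This proves the first claim.

In Step 2, $|\det A|$ starts at $\theta^n$ and never exceeds $2^n$, so there are $O(nb)$ replacements. Each is found by examining at most $n(J+n)$ candidates with Lemma 2.2. An attempt therefore makes $2^{O(b)}$ calls. Finally, $z_t\in\theta^2\mathbb Z^n$ and $\|z_t\|\le T$, so all stored data have $O(nb)$ bits. □

We now apply the algorithm recursively. The cost of recomputation grows by a factor $n^{O(1)}$ with each level, whereas the search cost $2^{O(b)}$ is paid only when a record is created.

**Theorem 3.3.** *Let $N$ be a norm on $\mathbb R^n$ with $2^{-60B}\|u\|\le N(u)\le\|u\|$. Suppose that a deterministic routine using $O(nB)$ bits returns $N(u)$ within $\theta^{22}$ for long vectors $u$. Then a randomized procedure, using $O(nB)$ bits and $2^{O(b)}$ calls in expectation, produces a description in $O(nB)$ bits of a matrix $W$ such that*
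$$\theta\|s\|\le N(Ws)\le\|s\|\qquad\text{for all }s\in\mathbb R^n.\tag{6}$$
*For short $s$, the vector $Ws$ is long. It can be computed exactly from the description with $O(nB)$ bits and $2^{O(b)}$ calls.*

*Proof.* Put $R=\lceil120B/b\rceil$ and $p_0=N$. For $k=1,\dots,R$, run Algorithm WALK on $p_{k-1}$ and store the record. If $V$ is the matrix described by this record, define
$$W_k=2^bV,\qquad p_k(s)=p_{k-1}(W_ks)=N(W_1\cdots W_ks).$$
Let $W=W_1\cdots W_R$. The records occupy $O(nbR)=O(nB)$ bits. The evaluators needed for these runs are constructed below.

We first prove (6). The stopping test gives $p_{k-1}(v_i)\le3\eta$ for all $i$, so
$$p_k(s)\le2^b\cdot3n\eta\,\|s\|\le\|s\|.$$
By Lemma 3.1(ii) and induction, $\|s\|\le\kappa_kp_k(s)$, where
$$\kappa_0=2^{60B},\qquad\kappa_k=2^{3-b}(\kappa_{k-1}+1/\theta).$$
In particular, each $p_k$ is a norm to which the algorithm applies. Since $b\ge6$, we have $2^{3-b}\le2^{-b/2}\le1/8$. Thus $\kappa_R\le1+1/(7\theta)\le1/\theta$, which proves (6).

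The $\theta$-evaluator of $p_k$ works as follows. Given a short $s$, it multiplies exactly by $W_k$, then by $W_{k-1}$, and so on down to $W_1$. It then calls the routine for $N$ and rounds the answer. Whenever an entry of $W_j$ is needed, it is recomputed from the $j$-th record using the evaluator of $p_{j-1}$. By induction all these evaluators are deterministic, so every recomputation gives the same matrix $W_j$.

Each multiplication adds $O(b)$ bits to the entries of the vector. The argument passed to $N$ is therefore long. The arguments of all recursive calls are short, because they are sample points of a record or their finite-difference neighbors.

Let $E_k$ be the number of calls to $N$ in one evaluation of $p_k$. One multiplication by $W_j$ needs at most $P=O(n^7)$ evaluations of $p_{j-1}$. Hence
$$E_0=1,\qquad E_k\le1+P(E_0+\dots+E_{k-1}).$$
It follows that $E_k\le(1+P)^k\le n^{O(R)}$, which is $2^{O(b)}$ by (2).

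Let $S_k$ be the space of one evaluation of $p_k$, excluding the records. Let $S_*=O(nB)$ bound the space of the final call to $N$ together with its argument. While multiplying by $W_j$, the evaluator holds:

- two vectors whose entries have $O((k-j+1)b)$ bits;
- $O(nb)$ bits for finite differences and determinants;
- one active evaluation of $p_{j-1}$.

So for an absolute constant $C$,
$$S_k\le\max\Big\{S_*,\ \max_{1\le j\le k}\big[Cnb(k-j+1)+S_{j-1}\big]\Big\}.$$
Induction gives $S_k\le S_*+Cnbk=O(nB)$.

The same procedure, without the final call, computes $Ws$. By Lemma 3.2, creating all the records takes $R\cdot2^{O(b)}\cdot\max_kE_k=2^{O(b)}$ calls in expectation. □

## 4. Incremental gradient-free method with linear memory

In this section we apply Theorem 3.3 to problem (1). For a level $\ell\le3$, consider the convex body
$$K_\ell=\{(x,y)\in\mathbb R^n:\ x\in X,\ F(x)\le y\le\ell\}.$$
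For an interior point $c$ of $K_\ell$, define
$$\gamma(u)=\inf\{\lambda>0:\ c+u/\lambda\in K_\ell\},\qquad N_c(u)=\max\{\gamma(u),\gamma(-u)\}.$$
The gauge $\gamma$ is convex and positively homogeneous. The function $N_c$ is a norm, and its unit ball is the Macbeath region
$$M(c)=\{u:\ c+u\in K_\ell,\ c-u\in K_\ell\}\subseteq2\mathbb B.$$
Put $r_0=\theta^4\epsilon\rho/8$ and $r=r_0^2$, so that $r\ge2^{-58B}$. The method will maintain
$$r\mathbb B\subseteq M(c).\tag{7}$$

The linear-memory incremental gradient-free (LMIGF) algorithm moves $c$ until $K_\ell$ is roughly symmetric about it, and then lowers $\ell$. Below, $\vartheta=\theta^3$ and $\Pi_S$ is the Euclidean projection onto $S$.

> **Algorithm LMIGF**
>
> **Initialization:** Set $\ell=3$ and $c=(0,\dots,0,2)$.
>
> **Step 1:** Erase all records. Apply Theorem 3.3 to $N(u)=N_c(ru)$, and put $U=rW$ and $\phi(s)=\gamma(Us)$. Let $\tilde\phi$ be a $\vartheta$-evaluator of $\phi$, with associated map $G$.
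>
> **Step 2:** For each of the $2n$ facets $S$ of $\mathbb B$, let $s$ be the center of $S$ and repeat the following $\vartheta^{-3}$ times.
>
> &emsp;**Step 2.1:** If $\tilde\phi(s)\le2\theta^2$, compute $w=2^b\theta^{-1}Us$, set $c=c+w$ and go to Step 1.
>
> &emsp;**Step 2.2:** Draw uniform points $z\in\vartheta^8\mathbb Z^n\cap(s+[-\vartheta,\vartheta)^n)$ until one is accepted. Set $s=\Pi_S[s-\vartheta G(z)]$.
>
> **Step 3:** If $\ell-c_n\le\theta^2\epsilon$, output $\hat x=(c_1,\dots,c_d)$. Otherwise subtract from $\ell$ the largest power of two not exceeding $(\ell-c_n)/2$, and go to Step 1.

The agents are consulted only to evaluate the gauge.

**Lemma 4.1.** *Suppose that (7) holds, $c$ is long and $\ell$ has $O(B)$ bits. For long $u$, the value $\gamma(u)$ can be computed deterministically within $\theta^{22}$, using $O(B)$ cycles and $O(nB)$ bits.*

*Proof.* Say that $\lambda>0$ *passes* if the point $(x,y)=c+u/\lambda$ satisfies $x\in X$ and $\tilde F(x)\le y\le\ell$. The value $\tilde F(x)$ is requested only if $x\in X$.

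If $\gamma(u)\le\lambda(1-\delta/r)$, then by (7) both $(x,y)$ and $(x,y-\delta)$ belong to $K_\ell$. So $\lambda$ passes.

Conversely, suppose that $\lambda$ passes. The convex function $(x,y)\mapsto F(x)-y$ is at most $\delta$ at $c+u/\lambda$, and it is at most $-r$ at $c$ by (7). Hence $c+\frac r{r+\delta}\frac u\lambda\in K_\ell$, that is, $\gamma(u)\le\lambda(1+\delta/r)$.

We have $\gamma(u)\le\|u\|/r\le\Gamma$ for a power of two $\Gamma=2^{O(B)}$ that does not depend on $\delta$. Bisection on $[0,\Gamma]$ thus maintains an interval $[\lambda_-,\lambda_+]$ with
$$\lambda_-(1-\delta/r)\le\gamma(u)\le\lambda_+(1+\delta/r).$$
After $O(B)$ steps its length is at most $\theta^{22}/2$. For $C_0$ large enough we also have $\Gamma\delta/r\le\theta^{22}/2$, and we return $\lambda_+$. □

Under (7) we have $\frac r2\|u\|\le N(u)\le\|u\|$. Together with Lemma 4.1, this verifies the hypotheses of Theorem 3.3 in Step 1. Therefore
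$$\theta\|s\|\le N_c(Us)\le\|s\|.\tag{8}$$
In particular, $\phi$ is convex and 1-Lipschitz. Computing $Us$ and applying Lemma 4.1 gives the evaluator $\tilde\phi$, at a cost of $2^{O(b)}$ cycles per call.

The next lemma describes the two possible outcomes of Step 2.

**Lemma 4.2.** *Suppose that (7) holds at the start of Step 1.*

*(i) If Step 2.1 moves $c$ to $c'=c+w$, then*
$$\Big(1-\frac1{2n}\Big)M(c)\subseteq M(c'),\qquad\operatorname{vol}M(c')\ge16\operatorname{vol}M(c).$$

*(ii) If Step 2 ends without a move, then $N_c(u)\le\theta^{-2}\gamma(u)$ for all $u$.*

*Proof.* (i) We have $\|s\|=1$ and $\phi(s)\le3\theta^2$. By (8) and (2),
$$\gamma(w)\le3\cdot2^b\theta\le\frac1{2n},\qquad N_c(w)\ge2^b\ge32n.$$
If $N_c(u)\le1-1/(2n)$, then $\gamma(w\pm u)\le1$. This gives the inclusion. Also $w\in M(c')$, because both $c$ and $c+2w$ lie in $K_\ell$.

For an origin-symmetric convex body $D$, let $\lambda(D)$ be the length of its central chord in direction $w$. Let $\pi(D)$ be the $(n-1)$-dimensional volume of its projection onto $w^\perp$. Then
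$$\frac{\lambda(D)\pi(D)}n\le\operatorname{vol}D\le\lambda(D)\pi(D).$$
The upper bound holds because the central chord is the longest one in its direction. The lower bound holds because the Steiner symmetral of $D$ contains the double cone spanned by this chord and the projection.

Now $\lambda(M(c'))\ge2\|w\|_2=N_c(w)\,\lambda(M(c))\ge32n\,\lambda(M(c))$. The inclusion gives $\pi(M(c'))\ge\frac12\pi(M(c))$. The volume estimate follows.

(ii) Fix a facet $S$ and a point $\bar s\in S$, and let $s_t$ be the iterates on $S$. Let $z$ be the accepted point at iteration $t$, and let $g\in\partial\phi(z)$. By Lemma 2.1(i),
$$\phi(\bar s)\ge\phi(z)+g^T(\bar s-z)\ge\phi(s_t)+G(z)^T(\bar s-s_t)-4\vartheta.$$
Since $\Pi_S$ is nonexpansive and $\|G(z)\|_2\le2$,
$$\|s_{t+1}-\bar s\|_2^2\le\|s_t-\bar s\|_2^2-2\vartheta\big(\phi(s_t)-\phi(\bar s)\big)+12\vartheta^2.$$
Summing over the $\vartheta^{-3}$ iterations and using $\|s_0-\bar s\|_2^2\le n$, we get
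$$\min_t\phi(s_t)\le\phi(\bar s)+6\vartheta+\tfrac12n\vartheta^2\le\phi(\bar s)+7\vartheta.$$
No iterate passed the test in Step 2.1, so $\phi(\bar s)\ge2\theta^2-8\vartheta\ge\theta^2$. This holds on every facet. By homogeneity and (8),
$$\gamma(Us)\ge\theta^2\|s\|\ge\theta^2N_c(Us)\qquad\text{for all }s.$$
The claim follows because $U$ is invertible. □

We can now prove the main result.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold. With probability 1, Algorithm LMIGF stops and outputs $\hat x\in X$ with $F(\hat x)-F^*\le\epsilon$. Each agent evaluates its function once per cycle, and only at points of $X$. The token never has more than*
$$O\Big(d\log\frac d{\rho\epsilon}+\log m\Big)$$
*bits, and the expected number of cycles is at most*
$$\exp\bigg(C\sqrt{\log d\,\log\frac d{\rho\epsilon}}\bigg),\tag{9}$$
*where $C$ is an absolute constant.*

*Proof.* Call the period spent at one value of $\ell$ a *phase*. We show by induction that every phase starts with
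$$r_0\mathbb B\subseteq M(c).\tag{10}$$
This holds initially, because $(0,\dots,0,2)+\rho\mathbb B\subseteq K_3$.

Consider a phase that starts with (10). Suppose that $k$ moves have been made in it, with (7) valid before each. Lemma 4.2(i) and $M(c)\subseteq2\mathbb B$ give $16^kr_0^n\le2^n$, so
$$k\le\frac n4\log_2\frac2{r_0}=O(nB).$$
By the same lemma, $M(c)$ now contains the centered cube of half-side
$$r_0\Big(1-\frac1{2n}\Big)^k\ge r_0\,2^{-k/n}\ge r_0\Big(\frac{r_0}2\Big)^{1/4}\ge r.$$
Thus (7) holds throughout the phase, and Step 3 is reached after $O(nB)$ moves.

At Step 3, Lemma 4.2(ii) applies. Let $z^*=(x^*,F^*)\in K_\ell$. Then $N_c(z^*-c)\le\theta^{-2}$, so $c+\theta^2(c-z^*)\in K_\ell$. Its last coordinate is at most $\ell$, which gives
$$c_n-F^*\le\theta^{-2}(\ell-c_n).\tag{11}$$
If the algorithm stops, then $F(\hat x)\le c_n\le F^*+\epsilon$.

Otherwise $\ell-F^*\ge\ell-c_n>\theta^2\epsilon$. With $\mu=\theta^2\epsilon/4$, convexity and $3-F^*\le4$ give $z^*+\mu(K_3-z^*)\subseteq K_\ell$. So $K_\ell$ contains a cube $q+\mu\rho\,\mathbb B$. For $\|u\|\le\mu\rho$, Lemma 4.2(ii) gives
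$$N_c(u)\le\tfrac12N_c(q+u-c)+\tfrac12N_c(q-u-c)\le\theta^{-2}.$$
Hence $M(c)\supseteq\theta^2\mu\rho\,\mathbb B=2r_0\mathbb B$. The new level is at least $(\ell+c_n)/2$, so the new Macbeath region contains $\frac12M(c)$. This proves (10) for the next phase.

By (11), $\ell-F^*\le2\theta^{-2}(\ell-c_n)$. Step 3 lowers $\ell$ by at least $(\ell-c_n)/4$, and therefore multiplies $\ell-F^*$ by at most $1-\theta^2/8$. Initially $\ell-F^*\le4$, and the level is lowered only while $\ell-F^*>\theta^2\epsilon$. So there are $O(\theta^{-2}B)$ phases, and Step 1 is executed $O(\theta^{-2}nB^2)=2^{O(b)}$ times.

Conditionally on the past, one execution of Steps 1 and 2 takes $2^{O(b)}$ cycles in expectation. This follows from Theorem 3.3, Lemma 4.1 and Lemma 2.1(ii). The expected total is thus $2^{O(b)}$, which is (9).

It remains to check the lengths of the stored numbers. The iterates $s$ of Step 2 lie in $\vartheta^5\mathbb Z^n\cap\mathbb B$, so they are short. Every move $w$ and every decrement of $\ell$ therefore lies on one fixed dyadic grid of mesh $2^{-O(B)}$. Since $c$ and $\ell$ stay bounded, they keep $O(B)$ bits per entry, as Lemma 4.1 requires. The records and the working space take $O(nB)$ bits by Theorem 3.3. The register for the running sum adds $O(B+\log m)$ bits. □

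**Remark 1.** By the inequality of arithmetic and geometric means, (9) is at most
$$d^{\,C^2/(4a)}\Big(\frac d{\rho\epsilon}\Big)^{a}\qquad\text{for every }a>0.$$
Thus one algorithm beats every fixed power of $1/\epsilon$, at the price of a polynomial in $d$. The result also covers the $L$-Lipschitz components of [11] when $X$ is a convex body as in Assumption 1. Each agent then reports $(f_i(x)-f_i(0))/(LD)$, where $D$ bounds the Euclidean diameter of $X$.

**Remark 2.** The size of the token is essentially optimal. Take $X=[-1,1]^d$ and $f_i(x)=\frac12\|x-z\|$, with $z$ in a grid of mesh $5\epsilon$. These instances have disjoint sets of $\epsilon$-optimal points. A token from which the answer can be read must therefore have at least $d\log_2(2/(5\epsilon))$ bits; compare [21]. For $\epsilon\le1/(5d)$ this matches Theorem 4.4 up to a constant factor and the term $\log m$.

**Remark 3.** Theorem 4.4 is consistent with the lower bound of [2]. Function values allow us to test membership in the sets $K_\ell$. Our cuts are then approximate subgradients of a fixed norm, which is what (3) and the recomputation of $W$ rely on. A separation oracle for a small target set provides no such family of intermediate sets.

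## 5. Conclusions

Under Assumptions 1 and 2, agents on a ring can minimize a sum of nonsmooth convex functions from function values in a number of cycles that is subpolynomial in $1/\epsilon$. The token they pass has the size of a bounded number of iterates. The polynomial rates of incremental gradient-free and subgradient methods are therefore not a consequence of their small memory, and in this respect convex minimization differs from convex feasibility.

We have not obtained a number of cycles polynomial in both $d$ and $\log(1/\epsilon)$. The loss comes from the search in Algorithm WALK, which spends $2^{O(b)}$ evaluations to gain a factor of about $2^b$ in conditioning. Whether such a rate is possible with linear memory remains open, as does a deterministic version of Theorem 4.4.
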